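# Linear Regression with Gaussian Model Uncertainty of Unknown Type: Algorithms and Minimax Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a deterministic vector of length $K$ from $N\ge K$ linear measurements in white Gaussian noise, when the model matrix is known only up to white Gaussian errors. The errors may follow the random variables (RV) model, the errors in variables (EIV) model, or any row-by-row mixture of the two. The noise and error variances are known, but the mixture is not. We determine the minimax mean squared error (MSE), given an upper bound on the norm of the vector and a lower bound on the singular values of the nominal matrix. For all dimensions and noise levels, a regularized least squares estimator attains it up to a universal factor. We also find the sharp constant in every asymptotic regime in which the minimax MSE is negligible relative to the squared norm bound.**

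**At a fixed signal-to-noise ratio per measurement and with $K=o(N)$, not knowing the uncertainty model costs as much as order $\sqrt N$ additional unknowns. It is asymptotically free if and only if $K/\sqrt N\to\infty$, and for fixed $K$ it slows the decay of the MSE from $1/N$ to $1/\sqrt N$. Finally, we give the minimax rate when the noise variance is only known to lie in an interval.**

***Index Terms*—Minimax estimation, Errors in variables, Random model matrix, Total least squares, Discrepancy principle.**

## I. Introduction

Much of statistical signal processing starts from the linear model $y=Gx+w$, whose $N\times K$ matrix $G$ is seldom known exactly. Typically one has a matrix $H$, together with the knowledge that $G-H$ behaves like white Gaussian noise of variance $\sigma_h^2$.

This description is incomplete. In the random variables (RV) model, $H$ is fixed and $G$ fluctuates around it. In the errors in variables (EIV) model, $G$ is fixed and $H$ is a noisy measurement of it. Wiesel, Eldar and Yeredor [1] compared the maximum likelihood (ML) estimators and Cramér Rao bounds (CRB) of these two models, whose distinction goes back to Berkson [2]. They noted that the source of the uncertainty is usually unclear, and that both sources may be present. A wrong choice is costly, since each ML estimator is inconsistent in the other model. This raises two questions: can the choice be avoided, and at what price?

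Earlier work falls into two groups. The first takes the uncertainty model as given. In the RV model, the ML estimator is a regularized least squares (LS) solution that can be computed efficiently [1], [3]. In the EIV model it is total LS (TLS), whose asymptotic covariance and minimax properties are known for fixed $K$ [4]–[6]. Error bounds and minimax rates in growing dimension appear in [7]–[9]. The second group studies mixtures of the two types of error, with a split that is specified or assigned a prior [10], [11]. We are not aware of a minimax result for an unknown split.

The main part of this paper answers both questions when the variances are known. Suppose that $\|x\|\le r$ and that the singular values of the nominal matrix are at least $g$. Let $\sigma^2$ be the noise variance, and define

$$B=\frac{\sigma^2+\sigma_h^2r^2}{g^2}\left[K\left(1+\frac{N\sigma_h^2}{g^2}\right)+\sqrt{2N}\,\psi(m)\right]. \tag{1}$$

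Here $m$ is an explicit measure of the distance between the two models, and $\psi(m)<1$ is the minimax risk of a scalar Gaussian problem. We prove that the minimax mean squared error (MSE) is always within a universal factor of $\min\{B,r^2\}$. It equals $(1+o(1))B$ whenever $B/r^2\to0$, with no further condition on the dimensions, the noise levels or the condition number. If also $K\to\infty$, the first term in (1) is the minimax MSE of a user who is told the model, so the second is the price of not being told. In the last part of the paper we allow the noise variance to be uncertain as well.

Several of our tools are borrowed. The estimators are versions of the discrepancy principle [12], which has been used with deterministic bounds on matrix errors [13]. Slow rates under singular Fisher information are familiar from [14]; see also [15] on exact minimax risks near a loss of identifiability. Our reduction to a scalar problem follows Lehmann's comparison of monotone rules [16]. The lower bounds use Gaussian rows to make different models look alike, as in [17], and the van Trees inequality [18].

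Section II formulates the problem. Section III gives a simple estimator with the optimal rate, and Section IV gives the sharp bound. Section V treats an uncertain noise variance, and Section VI concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_A^2=v^TAv$ and $z_+=\max\{z,0\}$. The vector $e_1$ is the first coordinate vector. The letters $c,C$ denote positive constants, which are universal in the statements of the theorems. We write $a\asymp b$ if $ca\le b\le Ca$, using the semidefinite order $\preceq$ for matrices.

## II. Problem formulation

We observe $y$ and $H$, where

$$y=Gx+w,\qquad G=F+W_2,\qquad H=F+W_1. \tag{2}$$

The nominal matrix $F$ and the vector $x$ are deterministic and unknown. The entries of $w$, $W_1$ and $W_2$ are independent, zero-mean and Gaussian. Those of $w$ have variance $\sigma^2>0$. Those in row $i$ of $W_1$ and $W_2$ have variances $\ell_i\sigma_h^2$ and $(1-\ell_i)\sigma_h^2$, respectively, with $\sigma_h^2>0$. The weights $\ell_i\in[0,1]$ are unknown.

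For every choice of weights, the entries of $G-H$ are independent with variance $\sigma_h^2$. Hence

$$\xi=y-Hx\sim\mathcal N(0,\nu(x)I),\qquad \nu(x)=\sigma^2+\sigma_h^2\|x\|^2 .$$

Given $g,r>0$, our object is

$$\mathcal R=\inf_{\hat x}\ \sup\left\{E\|\hat x-x\|^2:\ F^TF\succeq g^2I,\ \|x\|\le r,\ \ell\in[0,1]^N\right\}.$$

The estimator may use $\sigma,\sigma_h,g$ and $r$. Put

$$\bar\nu=\sigma^2+\sigma_h^2r^2,\qquad \rho=N\sigma_h^2/g^2,\qquad V=K(1+\rho).$$

Dividing the matrices by $g$, dividing $y$ by $\sqrt{\bar\nu}$ and rescaling $x$, we may assume that

$$g=\bar\nu=1,\qquad \sigma_h^2=\rho/N,\qquad \rho r^2\le N. \tag{3}$$

We use this normalization in all lemmas and proofs.

Our estimators lie on the regularized LS path

$$\hat x_\alpha=A_\alpha^{-1}H^Ty,\qquad A_\alpha=S+\alpha I,\qquad S=H^TH .$$

Let $D=F^TF$ and $\alpha_0=-\sigma_h^2\sum_i\ell_i$. Then $\bar S=E[S]=D-\alpha_0I$ and

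$$H^Ty=A_{\alpha_0}x+u,\qquad u=H^T\xi-\alpha_0x. \tag{4}$$

The next lemma shows that the unknown $\alpha_0$ is the right regularization parameter. Define

$$\Omega=\frac{D+\rho I}{1+\rho},\qquad \Delta=\|\Omega^{-1/2}(S-\bar S)\Omega^{-1/2}\|,$$

and note that $I\preceq\Omega\preceq D$.

*Lemma 1:* We have $E[u]=0$ and $E[u^T\Omega^{-1}u]\le V+\rho$. For every $\eta>0$,

$$r^2\Pr(\Delta>\eta)\le C\eta^{-4}V^2/r^2 .$$

*Proof:* We have $E[W_1^T\xi]=\alpha_0x$, and the Gaussian fourth moment formula gives

$$\mathrm{Cov}(u)=\nu(x)\bar S+\sigma_h^4\Big(\sum_i\ell_i^2\Big)xx^T .$$

The first claims follow from $\bar S\preceq(1+\rho)\Omega$ and $N\sigma_h^4r^2\le\rho$.

Next, $S-\bar S=F^TW_1+W_1^TF+(W_1^TW_1+\alpha_0I)$ and $\|F\Omega^{-1/2}\|^2\le1+\rho$. Apply Gaussian and Bernstein tail bounds on a net of the unit sphere [19]. The first two terms contribute at most $C\sigma_h\sqrt{K(1+\rho)}$ to the $L^4$ norm of $\Delta$, and the third at most $C\sigma_h^2\sqrt{NK}$. Thus $E[\Delta^4]\le C(V\rho/N)^2\le C(V/r^2)^2$, and Markov's inequality applies. ■

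### A. Comparison to RV and EIV

The RV and EIV models are the cases $\ell_i\equiv0$ and $\ell_i\equiv1$. To see why the weights matter, fix $K$, $x\ne0$ and the variances. Let $\ell_i\equiv\ell$, and let $F^TF/N$ tend to a positive definite matrix.

Both ML estimators solve $A_\alpha\hat x=H^Ty$. Put $\varrho=\|y-H\hat x\|^2/\nu(\hat x)$. Stationarity in [1, (5) and (33)] gives $\alpha=\sigma_h^2(N-\varrho)$ for RV and $\alpha=-\sigma_h^2\varrho$ for TLS. If $\hat x$ is consistent, then $\varrho/N\to1$, while (4) forces $\alpha/N\to-\ell\sigma_h^2$. The first estimator can therefore be consistent only for $\ell=0$, and the second only for $\ell=1$.

## III. Discrepancy estimation

Define the discrepancy

$$T(z)=\|y-Hz\|^2-N\nu(z).$$

At the true $x$ it has mean zero and variance $2N\nu(x)^2$, whatever the weights are. We therefore look for a point of the path at which it vanishes.

Let $\underline\alpha\ge-N\sigma_h^2$ satisfy $A_{\underline\alpha}\succ0$. The *discrepancy solution from $\underline\alpha$* is $\hat x_{\tilde\alpha}$, where $\tilde\alpha$ is the smallest $\alpha\in[\underline\alpha,\underline\alpha_+]$ with $T(\hat x_\alpha)\ge0$. If there is none, $\tilde\alpha$ is the right endpoint. On this interval,

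$$\frac{d}{d\alpha}T(\hat x_\alpha)=2(\alpha+N\sigma_h^2)\,\hat x_\alpha^TA_\alpha^{-1}\hat x_\alpha\ge0, \tag{5}$$

so one eigenvalue decomposition and a bisection suffice to find it.

For $0<\eta\le1/2$, set

$$\alpha_*=\max\{-N\sigma_h^2,\ (1-\eta)g^2-\lambda_{\min}(S)\},\qquad A_*=A_{\alpha_*}. \tag{6}$$

*Theorem 1:* Let $\tilde x$ be the discrepancy solution from $\alpha_*$, with $\eta=1/2$, projected onto the ball of radius $r$. Whenever $F^TF\succeq g^2I$ and $\|x\|\le r$, and for all weights,

$$E\|\tilde x-x\|^2\le C\min\left\{r^2,\ \frac{\bar\nu K(1+\rho)}{g^2}+\min\left(\rho^2r^2,\frac{\bar\nu\sqrt N}{g^2}\right)\right\}.$$

The proof rests on a deterministic inequality.

*Lemma 2:* Suppose that $H^Ty=A_{\alpha_1}z+u$ with $\alpha_1\in[\underline\alpha,\underline\alpha_+]$. Let $z+d$ be the discrepancy solution from $\underline\alpha$, and let $A=A_{\underline\alpha}$. Then

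$$\|d\|_A^2\le4u^TA^{-1}u+2|T(z)| .$$

If $\alpha_1=\underline\alpha$, then $|T(z)|$ may be replaced by $(-T(z))_+$.

*Proof:* Expanding the quadratic $T$ gives, for every $d$,

$$T(z+d)-T(z)=d^TA_{\alpha_1}d-2d^Tu+(\rho+\alpha_1)(\|z\|^2-\|z+d\|^2). \tag{7}$$

For $z+d=\hat x_{\tilde\alpha}$ we also have

$$T(z)-T(z+d)=d^TA_{\tilde\alpha}d+(\rho+\tilde\alpha)(\|z+d\|^2-\|z\|^2). \tag{8}$$

There are four cases.

1. If $\tilde\alpha\le\alpha_1$ and $\|z+d\|\le\|z\|$, then $z^Td\le0$. The equation $A_{\tilde\alpha}d=u+(\alpha_1-\tilde\alpha)z$ gives $\|d\|_A^2\le d^Tu$.
2. If $\tilde\alpha\ge\alpha_1$ and $\|z+d\|\ge\|z\|$, then $(z+d)^Td\ge0$. The equation $A_{\alpha_1}d=u+(\alpha_1-\tilde\alpha)(z+d)$ gives the same bound.
3. If $\tilde\alpha>\alpha_1$ and $\|z+d\|<\|z\|$, then $T(z+d)\le0$, and (7) gives $\|d\|_A^2\le2d^Tu-T(z)$.
4. If $\tilde\alpha<\alpha_1$ and $\|z+d\|>\|z\|$, then $T(z+d)\ge0$, and (8) gives $\|d\|_A^2\le T(z)$.

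Now use $2d^Tu\le\frac12\|d\|_A^2+2u^TA^{-1}u$. The last case cannot occur when $\alpha_1=\underline\alpha$. ■

*Proof of Theorem 1:* The loss is at most $4r^2$, so assume that $V\le r^2$. By Lemma 1, the event $\Delta>1/2$ contributes at most $CV$.

When $\Delta\le\eta\le1/2$, we have $A_{\alpha_0}\succeq(1-\eta)D$, and hence $\alpha_*\le\alpha_0\le0$. For every $\alpha\ge\alpha_*$ it follows that

$$A_\alpha\succeq(1-\eta)I,\qquad (1+\rho)\Omega\preceq2A_\alpha+3\rho I,\qquad \Omega\preceq6A_\alpha. \tag{9}$$

Lemma 2 with $z=x$ now bounds the loss by $C(u^T\Omega^{-1}u+|T(x)|)$, and $E|T(x)|\le\sqrt{2N}$. Moreover, for every $\alpha\in[\alpha_*,0]$,

$$\|\hat x_\alpha-x\|^2=\|A_\alpha^{-1}(u+(\alpha_0-\alpha)x)\|^2\le C(u^T\Omega^{-1}u+\rho^2r^2). \tag{10}$$

Taking expectations in the two bounds proves the theorem. ■

## IV. Minimax bound

The derivative (5) vanishes at the EIV value $\alpha=-N\sigma_h^2$. Near that value, a displacement of $x$ changes the discrepancy only to second order. This leads to the scalar problem

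$$\psi(m)=\inf_\delta\ \sup_{0\le\mu\le m}E\big(\delta(\mu^2+\gamma)-\mu\big)^2,\qquad \gamma\sim\mathcal N(0,1).$$

The value of $m$ in (1) is

$$m=\frac{\rho\,g\,r}{\bar\nu^{1/2}(2N)^{1/4}} .$$

Appendix A shows that $\psi(m)\asymp\min\{m^2,1\}$, that $\psi(m)\sim m^2/4$ as $m\to0$, and that $\psi$ increases continuously to a limit $\psi_\infty\in(0,1)$.

*Theorem 2:* For all $N\ge K\ge1$ and all positive $\sigma,\sigma_h,g,r$,

$$c\min\{B,r^2\}\le\mathcal R\le C\min\{B,r^2\}.$$

Along every sequence of these six parameters for which $B/r^2\to0$,

$$\mathcal R/B\to1 .$$

*Proof:* The limit is proved in Appendices B and C. The finite-sample upper bound is Theorem 1. For the lower bound, the limit provides a universal $\theta_0>0$ such that $\mathcal R\ge B/2$ whenever $B\le\theta_0r^2$. If $B>\theta_0r^2$, increase $g$ until equality holds. This only shrinks the parameter set. ■

### A. An estimator that attains the bound

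We use the normalization (3). If $m\to0$, the midpoint $\hat x_{-\rho/2}$ attains the bound. Otherwise we solve the scalar problem along the path.

Fix a small $\eta$, and define $\alpha_*$ by (6). Put $\alpha^*=\alpha_*+\eta^{-2}$ and $\mathcal I=[\alpha_*,\alpha^*]$. Let $\delta$ be the nearly minimax rule of Lemma 3 in Appendix A for the range $m'=m/\sqrt{1-\eta}$, and set $\delta_N(z)=(2N)^{1/4}\delta(z/\sqrt{2N})$. With $\hat\nu=\nu(\tilde x)$ and an independent $\gamma\sim\mathcal N(0,1)$, define

$$\begin{aligned}
Q[f]&=y^THfH^Ty-\hat\nu\,\mathrm{Tr}(Sf),\\
\hat\mu_\alpha&=(\alpha-\alpha_*)\sqrt{Q[A_*^{-1}A_\alpha^{-2}]_+},\\
Z_\alpha&=N\sigma^2-\|y\|^2+Q[A_*^{-1}]+(\rho+\alpha_*)Q[A_\alpha^{-2}]+\sqrt{2N(1-\hat\nu^2)}\,\gamma .
\end{aligned}$$

The estimator is $\hat x_\alpha$ at the smallest root in $\mathcal I$ of

$$\hat\mu_\alpha=\delta_N(Z_\alpha). \tag{11}$$

If there is no root, it is the discrepancy solution from $\alpha^*$. In all cases the result is projected onto the ball of radius $r$. Averaging over $\gamma$ removes the randomization without increasing the MSE.

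### B. Comparison with a known model

Let $\mathcal R_0$ be the minimax MSE when the weights are revealed, maximized over the weights.

*Theorem 3:* If $B/r^2\to0$, then $\mathcal R_0\le(1+o(1))(V+\rho)\bar\nu/g^2$. If also $K\to\infty$, then $\mathcal R_0\sim V\bar\nu/g^2$, and hence

$$\frac{\mathcal R}{\mathcal R_0}\sim1+\frac{\sqrt{2N}\,\psi(m)}{K(1+\rho)} .$$

*Proof:* Use the projection of $\hat x_{\alpha_0}$. When $\Delta\le(B/r^2)^{1/5}$, its loss is at most $(1+o(1))u^T\Omega^{-1}u$. Lemma 1 gives the upper bound.

For the lower bound, pass to a subsequence. If $\rho\to0$, use the prior in Case 1 of Appendix B, which has $\ell=0$. If $\rho\ge c$, then $K=o(N)$ and $r^2\le CN$. Use the prior in Case 3 with $\mu=0$, which has $\ell=1$. ■

For example, fix $\sigma,\sigma_h,r$ and $g^2/N$, and let $K=o(N)$. Then

$$\mathcal R\sim\frac{\bar\nu}{g^2}\left[K(1+\rho)+\psi_\infty\sqrt{2N}\right].$$

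Thus $\mathcal R/\mathcal R_0\to1$ if and only if $K/\sqrt N\to\infty$. For fixed $K$, we have $\mathcal R\asymp N^{-1/2}$ and $\mathcal R_0=O(N^{-1})$.

The term $K\bar\nu/g^2$ is the largest trace of the EIV CRB [1, (49)] over our class. The factor $1+\rho$ also appears in the fixed-dimensional theory of TLS [5], [6]. The $\sqrt N$ term has no counterpart in either model alone.

## V. Estimation with an uncertain noise variance

The discrepancy uses the value of $\sigma^2$. Suppose now that we only know $(1-\kappa)\sigma_0^2\le\sigma^2\le\sigma_0^2$, where $0\le\kappa\le1$. Let $\mathcal R_\kappa$ be the resulting minimax MSE, and define $\bar\nu$ using $\sigma_0$.

*Theorem 4:* For all parameter values,

$$\mathcal R_\kappa\asymp\min\left\{r^2,\ \frac{\bar\nu K(1+\rho)}{g^2}+\min\left(\rho^2r^2,\frac{\bar\nu\sqrt N+\kappa N\sigma_0^2}{g^2}\right)\right\}.$$

The estimator of Theorem 1, run with $\sigma_0$, attains this rate.

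*Proof:* Using $\sigma_0$ shifts $T$ by a constant of size at most $\kappa N\sigma_0^2$. The proof of Theorem 1 is otherwise unchanged.

By Theorem 2, it remains to show that $\mathcal R_\kappa\ge c\min\{r^2,\rho^2r^2,\kappa N\sigma_0^2\}$. If $N\le100K$, this already follows from $\rho^2r^2\le\rho N\le100V$.

Otherwise, draw the rows of $F$ independently from $\mathcal N(0,D'/N)$ and use equal weights $\ell$. For $0\le p\le\rho$, put $d=-pre_1/(4+p)$. Consider two choices of $(D',x,\ell,\sigma^2)$:

$$\left(4I,\ re_1,\ 1,\ \sigma_0^2-\frac{4\|d\|^2}{N}\right),\qquad \left((4+p)I,\ re_1+d,\ 1-\frac p\rho,\ \sigma_0^2\right).$$

Under both, a row $(h,y)$ of the data is zero-mean Gaussian with

$$NE[hh^T]=(4+\rho)I,\qquad NE[hy]=4re_1,\qquad NE[y^2]=4r^2-4\|d\|^2+N\sigma_0^2 .$$

The data therefore have the same law. Choose $p$ so that

$$\|d\|^2=\min\{\rho^2r^2/(4+\rho)^2,\ \kappa N\sigma_0^2/8\}.$$

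Under one of the two choices, any estimator errs by at least $\|d\|/2$ with probability at least $1/2$. Under both, $F^TF\succeq I$ with probability at least $0.9$. Hence $\mathcal R_\kappa\ge\|d\|^2/10$. ■

### A. Comparison with least squares

Let $\kappa=1$, $\rho\le1$ and $\sigma_0^2\ge\sigma_h^2r^2$. The inner minimum in Theorem 4 is then $\rho^2r^2$, and (10) shows that projected LS is rate optimal. In this range, the theorem supports the proposal in [1] to use ordinary LS when the variances are unknown.

## VI. Conclusions

With known variances, one need not decide between the RV and EIV models. A single line search gives the minimax rate over both models and all their row-by-row mixtures. Whenever the minimax MSE is $o(r^2)$, it is asymptotic to (1).

When $B$ is comparable to $r^2$, we have determined the MSE only up to a constant factor. We have no closed form for $\psi$. Correlated errors, and weights that vary between columns, are not covered.

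## Appendix A: The scalar problem

Clearly $\psi$ is nondecreasing. The rules $m/2$ and $\sqrt{z_+}$ give $\psi(m)\le\min\{m^2/4,E|\gamma|\}$. The uniform prior on $\{0,m\}$ gives $\psi(m)\sim m^2/4$ as $m\to0$.

For $0<a\le1$, a draw from $\mathcal N(a^2\mu^2,1)$ can be simulated from a draw from $\mathcal N(\mu^2,1)$. Hence

$$\psi(am)\ge a^2\psi(m). \tag{12}$$

This gives continuity and $\psi(m)\asymp\min\{m^2,1\}$.

*Lemma 3:* For every $\eta>0$ there is $C_\eta$ with the following property. For every $m$, some absolutely continuous rule $\delta:\mathbb R\to[0,m]$ has maximal risk at most $\psi(m)+\eta$ and satisfies

$$0\le\delta'(z)\le\frac{C_\eta}{\sqrt{1+|z|}},\qquad |\delta(z)^2-\mu^2|\le|z-\mu^2|+C_\eta\quad(0\le\mu\le m).$$

*Proof:* The parameter interval is compact, so a least favorable prior exists and its posterior mean is minimax [20]. This rule is nondecreasing because the likelihood ratio is monotone.

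Put $b(z)=\min\{m,\sqrt{z_+}\}$, and clip the rule to $[b(z-M),b(z+M)]$. The result is still nondecreasing, and its squared error is at most $|\gamma|+M$. Clipping does not increase the error when $|\gamma|\le M$. For large $M$, it therefore adds at most $\eta/2$ to the risk.

Now average the rule over $[z,z+h]$. By Jensen's inequality and a comparison of shifted Gaussian densities, this adds at most $CMh$, which is below $\eta/2$ for small $h$. The resulting rule lies between $b(z-M)$ and $b(z+M+h)$. Its derivative is at most the difference of these bounds divided by $h$. Both inequalities follow. ■

## Appendix B: Proof of the lower bound in Theorem 2

Write $U=\sqrt{2N}\psi(m)$, so that $B=V+U$, and let $\theta=B/r^2\to0$. By (3), $V\rho\le\theta N$. Passing to a subsequence, assume that $m$ has a limit in $[0,\infty]$. We use the following facts here and in Appendix C.

- If $m\to0$, then $U\sim\rho^2r^2/4$, and so $\rho\to0$.
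- If $m\ge c$, then $U\asymp\sqrt N$ and $\rho\ge cN^{-1/2}$. Consequently $N\to\infty$, $\rho=o(\sqrt N)$ and $1+\rho=o(B)$.

Fix a small $\eta$. By (12), changing $g$ and $r$ by factors $1+O(\eta)$ changes $B$ by such a factor. It therefore suffices to work in the larger class $F^TF\succeq(1-\eta)I$, $\|x\|\le(1+\eta)r$. Estimators may be assumed to take values in this ball.

The van Trees inequality [18] is used in the following form. Give a scalar parameter the density $M^{-1}\cos^2(\pi s/2M)$ on $[-M,M]$, and suppose that its Fisher information is at most $J$. Then the Bayes risk is at least $1/(J+\pi^2/M^2)$. We call a product of these densities a cosine prior, and apply the inequality to each coordinate with the other parameters revealed.

In Cases 2 and 3 below, the weights equal a common $\ell$ and the rows of $F$ are independent $\mathcal N(0,D'/N)$ vectors, with $D'=I+o(1)$. There we have $K=o(N)$ and $r^2\le CN^2$. The constraint on $F$ then fails with probability at most $e^{-cN}$, which changes the Bayes risk by $o(1)$. The rows $(h,y)$ of the data are independent and zero-mean Gaussian, with law determined by

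$$NE[hh^T]=D'+\ell\rho I,\qquad NE[h(y-h^Tx)]=-\ell\rho x,\qquad E(y-h^Tx)^2=\nu(x). \tag{13}$$

If $K\ge cN$, then $\rho\to0$ and $U\le\rho N=o(K)$. Thus the following cases are exhaustive along subsequences. Put $x^\circ=re_1$.

**Case 1: $\rho\to0$ and $U=o(K)$.** Take $\ell=0$ and $F^TF=I$. Give $x-x^\circ$ a cosine prior with fixed $M$. Then $\|x-x^\circ\|=o(r)$ and $\nu(x)\to1$. By [1, (40)], the information matrix is

$$\frac{I}{\nu(x)}+\frac{2N\sigma_h^4xx^T}{\nu(x)^2}\preceq(1+o(1))I .$$

The Bayes risk is at least $K/(1+\pi^2/M^2+o(1))$. Let $M\to\infty$.

**Case 2: $m\to0$ and $U\ge cK$.** Here $K\le C\rho N$, so $K=o(N)$ and $r^2\le CN^2$. Give $\beta-x^\circ$ the same cosine prior, and draw $\ell$ uniformly from $\{0,1\}$. Take $x=(1+\ell\rho)\beta$ and $D'=(1+\rho-\ell\rho)I$.

The law of $h$ does not depend on $\ell$, and

$$y\mid h\sim\mathcal N\big(h^T\beta,\ \sigma^2+(1+\ell\rho)\sigma_h^2\|\beta\|^2\big).$$

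For each $\beta$, the Kullback–Leibler divergence between the two laws of the data is $O(\rho^4r^4/N)=O(m^4)\to0$. All values of $x$ lie in a convex set of squared diameter $O(B)$, onto which the estimator can be projected. Up to $o(B)$, we may thus compute the Bayes risk under the law with $\ell=0$. It becomes

$$E\|\hat x-(1+\rho/2)\beta\|^2+\rho^2E\|\beta\|^2/4 .$$

The first term is bounded below as in Case 1. The second is $(1+o(1))U$.

**Case 3: $m\ge c$ and $K=o(N)$.** Here $r^2\le CN^{3/2}$. Let $x=x^\circ+\zeta$, where $\zeta\perp e_1$ has a cosine prior with $M^2=(1+\rho)/\sqrt\theta$. Then $\|\zeta\|=o(r)$ and $\nu(x)\to1$.

Choose a constant $m_1$ such that eventually $m_1\le(1-\eta)m$ and $\psi(m_1)\ge(1-C\eta)\psi(m)$. Draw $\mu$ independently from a least favorable prior on $[0,m_1]$, and put $t=\mu^2\sqrt{2/N}$. Note that $t\to0$ and $\rho t\to0$.

The vectors

$$a=\frac{(-\sigma_hx,\ \sigma)}{\sqrt{\nu(x)}},\qquad b=(\sigma e_1,\ \sigma_hr)$$

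are orthonormal in $\mathbb R^{K+1}$. Give each scaled row $(h/\sigma_h,y/\sigma)$ the covariance

$$\Sigma=\rho^{-1}\left[(1+\rho)I-(1+\rho t)aa^T+(\sigma^{-2}-1)bb^T\right]. \tag{14}$$

We first show that this law arises from (2), with a true parameter $x+d$. The upper left block of (14) gives $NE[hh^T]=\rho I+D_1$, where

$$D_1=I+\sigma_h^2x^\circ x^{\circ T}-(1+\rho t)\sigma_h^2xx^T/\nu(x)=I+o(1).$$

The identity $\Sigma a=(1-t)a$ gives

$$NE[h(y-h^Tx)]=-(1-t)\rho x,\qquad E(y-h^Tx)^2=(1-t)\nu(x).$$

For $p\ge0$, set $\ell=1-t-p/\rho$ and $D'=D_1+(\rho t+p)I$. Then (13) holds at $x+d$ exactly when

$$d=-p(D')^{-1}x,\qquad d^TD_1d-2\rho t\,x^Td=Nt\,\nu(x).$$

For $p=o(1)$, the left side of the second equation is $(1+o(1))p^2r^2+O(pNt)$. The intermediate value theorem gives a solution $p=(1+o(1))\sqrt{Nt}/r=o(1)$. Since $p/\rho=(1+o(1))\mu/m$, we have $\ell\in[0,1]$. Uniformly over the prior,

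$$d=-(2N)^{1/4}\mu\,e_1+o(N^{1/4}). \tag{15}$$

We now bound the errors orthogonal to $e_1$ and along $e_1$ separately. Given $\mu$, changing a coordinate of $\zeta$ only rotates $a$ within $b^\perp$, at speed at most $\sigma_h$. On $b^\perp$, the matrix $\rho\Sigma$ has eigenvalue $\rho(1-t)$ along $a$ and $1+\rho$ elsewhere. The information in $N$ rows is therefore at most

$$N\sigma_h^2\,\frac{(1+\rho t)^2}{\rho(1-t)(1+\rho)}=\frac{1+o(1)}{1+\rho}.$$

By the van Trees inequality and (15), the last $K-1$ coordinates contribute at least $(K-1)(1+\rho)-o(B)=V-o(B)$.

Given $\zeta$, the sum $X$ of the squared projections of the scaled rows onto $a$ is sufficient for $\mu$. Its law is $(1-t)\chi_N^2$. By the local central limit theorem, $(N-X)/\sqrt{2N}$ converges in total variation to $\mathcal N(\mu^2,1)$, uniformly for $\mu\le m_1$. Clipping the estimate makes the loss in estimating $\mu$ bounded. By (15), the first coordinate thus contributes at least $\sqrt{2N}(\psi(m_1)-o(1))$.

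Adding the two contributions and letting $\eta\to0$ proves that $\liminf\mathcal R/B\ge1$. ■

## Appendix C: Proof of the upper bound in Theorem 2Take any sequence of parameters in the class, and let $\mathcal E=\{\Delta\le\theta^{1/5}\}$. By Lemma 1, the complement of $\mathcal E$ contributes $o(B)$ to the MSE. We work on $\mathcal E$, where (9) holds. We omit the final projection, which can only reduce the loss.

If $m\to0$, then $\rho\to0$ and $A_{-\rho/2}\succeq(1-o(1))D$. Hence

$$\|\hat x_{-\rho/2}-x\|^2\le(1+o(1))\|u+(\alpha_0+\rho/2)x\|^2_{D^{-1}} .$$

By Lemma 1, the expectation is at most $(1+o(1))(V+\rho+\rho^2r^2/4)\sim B$.

Assume henceforth that $m\ge c$, and consider the estimator of Section IV-A. Constants may depend on $\eta$ and on the lower bound for $m$. Those denoted $C_0$ do not depend on $\eta$.

### A. Uniform bounds on the noise

Write

$$s_0=\alpha_0-\alpha_*=\min\{\rho+\alpha_0,\ \lambda_{\min}(A_{\alpha_0})-1+\eta\}.$$

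Let $\bar s_0$ be the same expression with $D$ in place of $A_{\alpha_0}$. The two smallest eigenvalues differ by at most $\Delta\lambda_{\min}(\Omega)$. If $\lambda_{\min}(D)\le3(1+\rho)$, this is at most $4\Delta$; otherwise both minima equal $\rho+\alpha_0$. Since $\lambda_{\min}(D)-1+\eta\ge\eta$, we obtain $|s_0-\bar s_0|\le o(1)\min\{1,\bar s_0\}$.

Define the deterministic quantities $P=D-\bar s_0I$ and $q=\|P^{-1/2}x\|$, and put $\bar A_\alpha=\bar S+\alpha I$. By (9), uniformly for $\alpha\in\mathcal I$,

$$\|P^{-1/2}A_*P^{-1/2}-I\|=o(1),\qquad A_\alpha\asymp\bar A_\alpha\asymp P\succeq c\,\Omega. \tag{16}$$

*Lemma 4:* There is a random $\varepsilon\ge0$, tending to zero in every $L^p$, with the following property. On $\mathcal E$, for all $\alpha\in\mathcal I$ and all products $f$ of one to three factors from $\{A_*^{-1},A_\alpha^{-1}\}$,

$$\begin{aligned}
|u^Tfu-\hat\nu\,\mathrm{Tr}(Sf)|&\le\varepsilon^2B,\\
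|x^Tfu|&\le\varepsilon\sqrt B\,q,\\
|x^TA_\alpha^{-2}u|&\le\varepsilon\sqrt B\,\|\Omega^{1/2}A_\alpha^{-1}x\| .
\end{aligned}$$

*Proof:* Orders of random variables below hold in every $L^p$.

The projection of each row of $W_1$ onto $x^\perp$ is independent of $\xi$. On $x^\perp$, the vector $W_1^T\xi$ is therefore a standard Gaussian vector, independent of $\xi$, multiplied by $\varsigma=(\sigma_h^2\sum_i\ell_i\xi_i^2)^{1/2}$. We have $\varsigma^2=-\alpha_0\nu(x)+O(\rho/\sqrt N)$. The centered component of $W_1^T\xi$ along $x$ is $O(\sqrt\rho)$. On an enlarged probability space, it follows that $u=u_0+u_1$, where

$$u_0\sim\mathcal N(0,\nu(x)\bar S),\qquad \|u_1\|=O\big(\sqrt\rho\,(1+\sqrt KN^{-1/4})\big)=o(\sqrt B).$$

In particular, $\|P^{-1/2}u\|=O(\sqrt V)$. Also $\mathrm{Tr}(Sf)=O(V)$, and $\hat\nu-\nu(x)\to0$ by Theorem 1.

The resolvent identity and (16) give, for every vector $v$,

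$$\|P^{1/2}(A_\alpha^{-1}-\bar A_\alpha^{-1})v\|\le C\Delta\|\Omega^{1/2}A_\alpha^{-1}v\|\le C\Delta\|P^{-1/2}v\| .$$

We may thus replace $S,u,\hat\nu$ by $\bar S,u_0,\nu(x)$ in all three claims.

Let $p_k$ be the eigenvalues of $P$ in increasing order, and work in its eigenbasis. The three expressions take the forms

$$\sum_k\phi_1(p_k)(\gamma_k^2-1),\qquad \sum_k\phi_2(p_k)p_k^{-1/2}x_k\gamma_k,\qquad \sum_k\phi_3(p_k)p_k^{-1}x_k\gamma_k,$$

with independent standard Gaussian $\gamma_k$. The functions $\phi_j\ge0$ depend on $\alpha$ and $\alpha_*$. On $[p_1,\infty)$ they satisfy $\phi_1\le C(1+\rho)$ and $\phi_2,\phi_3\le C\sqrt{1+\rho}$. Their squares are rational of bounded degree, so their total variations obey the same bounds.

Summation by parts and Doob's maximal inequality bound the three sums, uniformly in $\alpha$ and $\alpha_*$, by

$$O\big((1+\rho)\sqrt K\big),\qquad O\big(\sqrt{1+\rho}\,q\big),\qquad O\big(\sqrt{1+\rho}\,\|P^{-1}x\|\big).$$

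These suffice, because $1+\rho=o(B)$ and $\|P^{-1}x\|\le C\|\Omega^{1/2}\bar A_\alpha^{-1}x\|$. ■

### B. Geometry of the path

For $\alpha\ge\alpha_*$, put $s=\alpha-\alpha_*$ and

$$v_\alpha=(\alpha_0-\alpha)A_\alpha^{-1}x,\qquad z_\alpha=x+v_\alpha,\qquad \mu_\alpha=s\|A_*^{-1/2}z_\alpha\|,\qquad \mu^\circ=\mu_{\alpha_0}.$$

Then $\hat x_\alpha=z_\alpha+A_\alpha^{-1}u$.

Let $a_k\ge1-\eta$ be the eigenvalues of $A_*$, and let $b_k$ be the coordinates of $A_{\alpha_0}x$ in its eigenbasis. Set $J=\sum_kb_k^2/(a_k+s)^3$. With primes denoting derivatives in $\alpha$,

$$\mu_\alpha\mu_\alpha'=sJ,\qquad \mu_\alpha^2\le s^2J\,\frac{1-\eta+s}{1-\eta},\qquad \|z_\alpha'\|^2\le\frac{J}{1-\eta+s}.$$

Thus $\mu_\alpha'\ge\sqrt{1-\eta}\,\|z_\alpha'\|$. In particular, $\mu_\alpha$ is nondecreasing and

$$\|v_\alpha\|\le(1-\eta)^{-1/2}|\mu_\alpha-\mu^\circ|. \tag{17}$$

Assume that $x\ne0$; otherwise (18) and (19) below are trivial. The ratio $\mu_\alpha/\|A_*^{-1/2}x\|$ is a weighted quadratic mean of the nonnegative numbers $s_0+(s-s_0)a_k/(a_k+s)$. For $\alpha\in\mathcal I$, this gives

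$$|\mu_\alpha-\mu^\circ|\asymp|\alpha-\alpha_0|q,\qquad \mu_\alpha\ge csq. \tag{18}$$

Let $n_\alpha=\|z_\alpha\|^2-\|x\|^2$. In the eigenbasis, each coordinate of $z_\alpha$ is that of $x$ multiplied by $(a_k+s_0)/(a_k+s)$. Hence $n_\alpha$ has the sign of $\alpha_0-\alpha$, and on $\mathcal I$,

$$|n_\alpha|\ge\|v_\alpha\|^2,\qquad |n_\alpha|\ge c|\alpha-\alpha_0|q^2\ge c\|v_\alpha\|q,\qquad |n_\alpha|\ge c\|\Omega^{1/2}v_\alpha\|^2. \tag{19}$$

The last inequality follows from the first two, the middle inequality in (9), and $|\alpha-\alpha_0|\le\rho+\eta^{-2}$.

### C. Comparison with the scalar rule

Write $\tau=\varepsilon\sqrt B$. Expand $Q$ using (4). Lemma 4, (18) and (19) give, on $\mathcal I$,

$$|\hat\mu_\alpha^2-\mu_\alpha^2|\le C\tau(\mu_\alpha+|\mu_\alpha-\mu^\circ|+\tau),$$

$$\big|Q[A_\alpha^{-2}]-\|x\|^2-n_\alpha\big|\le C\tau\big(q+\sqrt{|n_\alpha|}+\tau\big).$$

The first bound implies

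$$|\hat\mu_\alpha-\mu_\alpha|\le\eta|\mu_\alpha-\mu^\circ|+C\tau. \tag{20}$$

The second bound and (19) imply that, for a sufficiently large $C_1$,

$$\|v_\alpha\|>C_1\tau\quad\Longrightarrow\quad(\alpha-\alpha_0)\big(Q[A_\alpha^{-2}]-\|x\|^2\big)\le0. \tag{21}$$

Set $\Gamma=-T(x)/\sqrt{2N}+\sqrt{1-\hat\nu^2}\,\gamma$ and $Z=(\mu^\circ)^2+\sqrt{2N}\,\Gamma$. Completing the square gives

$$N\sigma^2-\|y\|^2+y^THA_*^{-1}H^Ty=\|u+s_0x\|_{A_*^{-1}}^2-T(x)-(\rho+\alpha_*)\|x\|^2 .$$

By Lemma 4,

$$\big|Z_\alpha-Z-(\rho+\alpha_*)(Q[A_\alpha^{-2}]-\|x\|^2)\big|\le\omega,\qquad \omega=C\tau(\mu^\circ+\tau). \tag{22}$$

Integrating the derivative bound of Lemma 3, and using $(\mu^\circ)^2\le|Z|+\sqrt{2N}|\Gamma|$, yields

$$|\delta_N(Z\pm\omega)-\delta_N(Z)|\le\frac{C\omega}{(\sqrt N+|Z|+\omega)^{1/2}}\le C\tau\sqrt{1+|\Gamma|}. \tag{23}$$

Now suppose that $\alpha\in\mathcal I$ satisfies

$$(\alpha-\alpha_0)\big(\hat\mu_\alpha-\delta_N(Z_\alpha)\big)\le0, \tag{24}$$

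and that $\|v_\alpha\|>C_1\tau$. Since $\rho+\alpha_*\ge0$ and $\delta_N$ is nondecreasing, (21) and (22) give $\hat\mu_\alpha\le\delta_N(Z+\omega)$ if $\alpha>\alpha_0$. They give $\hat\mu_\alpha\ge\delta_N(Z-\omega)$ if $\alpha<\alpha_0$. In view of (20) and (23), condition (24) therefore implies that

$$\|v_\alpha\|\le C_1\tau\qquad\text{or}\qquad(1-\eta)|\mu_\alpha-\mu^\circ|\le Y, \tag{25}$$

where $Y=|\delta_N(Z)-\mu^\circ|+C\tau\sqrt{1+|\Gamma|}$.

We next bound $Y$. The variable $\Gamma$ converges in law to $\mathcal N(0,1)$ and has bounded moments. Put $\mu=\mu^\circ/(2N)^{1/4}$. Since $\mu^\circ=s_0\|A_*^{-1/2}x\|\le\rho r/\sqrt{1-\eta}$, we have $\mu\le m'$. By (16), $\mu=(1+o(1))\bar\mu$ uniformly on $\mathcal E$, where $\bar\mu=\bar s_0q/(2N)^{1/4}$ is deterministic.

Pass to a further subsequence. If $\bar\mu\to\infty$, then $|\delta(\mu^2+\Gamma)-\mu|\le(|\Gamma|+C)/\mu$ tends to zero in mean square. If $\bar\mu$ is bounded, we may replace $\mu$ by $\min\{\bar\mu,m'\}$ and $\Gamma$ by its limit. This is justified because the rules are uniformly Lipschitz and their squared errors are at most $|\Gamma|+C$. In both cases, Lemma 3 and (12) give

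$$E[Y^21_{\mathcal E}]\le\sqrt{2N}(\psi(m')+\eta)+o(B)\le(1+C_0\eta)U+o(B). \tag{26}$$

### D. The risk

Suppose first that (11) has a root, and let $\alpha$ be the selected one. It satisfies (24), and

$$\|\hat x_\alpha-x\|^2=\|v_\alpha\|^2+2v_\alpha^TA_\alpha^{-1}u+\|A_\alpha^{-1}u\|^2 .$$

By Lemma 4 and $S\preceq A_*+\rho I$, the last term is at most $(1-\eta)^{-2}V+\tau^2$.

Under the first alternative in (25), bound the cross term by the Cauchy–Schwarz inequality. Under the second, Lemma 4 and (18) bound it by $C\tau Y$, and (17) gives $\|v_\alpha\|^2\le(1-\eta)^{-3}Y^2$. In both cases the loss is at most

$$L=(1-\eta)^{-3}(V+Y^2)+C\tau(\sqrt B+Y+\tau).$$

By (26), $E[L1_{\mathcal E}]\le(1+C_0\eta+o(1))B$.

Suppose finally that (11) has no root. Since $\hat\mu_{\alpha_*}=0$, we have $\hat\mu_\alpha<\delta_N(Z_\alpha)$ throughout $\mathcal I$. Put $\alpha_1=\max\{\alpha_0,\alpha^*\}$ and $z=z_{\alpha_1}$, so that $H^Ty=A_{\alpha_1}z+u$.

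If $\alpha_0\ge\alpha^*$, then $z=x$. Otherwise $\alpha^*$ satisfies (24), so $\|z-x\|^2\le L$. In that case also $\|z\|\le\|x\|$, and (7), expanded about $x$, gives

$$T(z)\ge T(x)-u^TA_{\alpha_0}^{-1}u .$$

In either case, Lemma 2, (9) and $A_{\alpha^*}\succeq\eta^{-2}I$ show that the discrepancy solution $\hat x$ from $\alpha^*$ satisfies

$$\|\hat x-z\|^2\le C_0\eta^2\big(u^T\Omega^{-1}u+|T(x)|\big).$$

The right side has expectation at most $C_0\eta^2B$.

By Minkowski's inequality, the MSE of the complete estimator is at most $(1+C_0\eta+o(1))B$. The parameter sequence and $\eta$ were arbitrary, so $\limsup\mathcal R/B\le1$. ■
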